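\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Top}{\operatorname{top}_r}
\newcommand{\SDR}{\mathrm{SDR}}
\newcommand{\FPCA}{\mathrm{FPCA}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Fair Principal Component Analysis\\ Beyond Orthogonal Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fair Principal Component Analysis (FPCA) seeks an $r$-dimensional subspace that maximizes the smallest projected norm among $n$ targets. Zalcberg and Wiesel proved that all its local optima are global when the targets are orthogonal, and left the near-orthogonal case open. We analyze arbitrary linearly independent targets in terms of the condition number $\kappa=1+\eps$ of their rescaled Gram matrix. We prove that every local optimum is within a factor $\kappa$ of the semidefinite relaxation, and that its relative gap is $O(\kappa^4\min\{\eps/\sqrt r,(\eps/r)^{2/3}\})$. These bounds do not depend on the number of targets, their norms or their dimension. For every $1<\kappa\le2$ and $r\ge3$ we construct a strict local optimum that matches the second bound up to an absolute constant. Thus spurious optima appear arbitrarily close to orthogonality, and the order of their worst-case loss is determined.
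\end{abstract}

\begin{IEEEkeywords}
Dimensionality reduction, fairness, PCA, semidefinite relaxation, optimization landscape.
\end{IEEEkeywords}

\section{Introduction}

Principal Component Analysis (PCA) finds the subspace that captures the most energy on average over a set of targets. Although it is not a convex problem, it has no spurious local optima. Fair PCA (FPCA) replaces the average by the minimum, so that no target is neglected. The resulting problem is NP-hard \cite{sidiropoulos,tantipongpipat}, and local search is a natural way to handle large instances. The purpose of this paper is to determine how much can be lost by stopping at a local optimum.

For rank one, FPCA is the multicast beamforming problem \cite{sidiropoulos}. Higher ranks were studied in machine learning through semidefinite relaxation (SDR) \cite{samadi,tantipongpipat}. The relaxation is exact for two groups, and for $n$ groups and rank $r$ it can be rounded with a relative loss of $O(\sqrt n/r)$ \cite{tantipongpipat}. Later works reduced the two-group problem to eigenvalue optimization \cite{shen}, and proved that a reconstruction error variant is hard to approximate \cite{song}. Riemannian descent-ascent methods find stationary points \cite{xu1,xu2}, but stationarity says nothing about the value attained.

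The closest work is that of Zalcberg and Wiesel \cite{zw}. They proved that if the targets are exactly orthogonal, and their norms satisfy a non-degeneracy condition, then every local optimum is global. Their experiments show a gap that shrinks as the targets approach orthogonality and as the rank grows. They posed the analysis of near-orthogonal targets as an open question, and to our knowledge it has remained open.

Our main contribution is an answer to this question. Let $\kappa=1+\eps$ be the condition number of the Gram matrix of the rescaled targets, and define
\begin{equation}\label{rho}
\rho(\eps,r)=\min\left\{\frac{\eps}{\sqrt r},\ \Big(\frac{\eps}{r}\Big)^{2/3}\right\}.
\end{equation}
We prove that every local optimum has a relative gap of $O(\kappa^4\rho)$ from SDR. We also show that the rate $\rho$ is attained for all $1<\kappa\le2$ and $r\ge3$, even when the gap is measured from the true optimum. At $\eps=0$ we recover the benign landscape of \cite{zw}, with no condition on the norms. For bounded $\kappa$ the loss is $O(r^{-2/3})$ for any $n$, whereas the rate $\sqrt n/r$ exceeds $r^{-1/2}$ whenever $n>r$. If the objective value is at most two thirds of the smallest squared target norm, the loss improves to $O(1/r)$, which is also attained.

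\subsection*{Notations:}
Uppercase letters denote matrices. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, and $\|\cdot\|_F$ is the Frobenius norm. The set of orthogonal projections of rank $r$ on $\R^d$ is $\G$. The sum of the $r$ largest eigenvalues of a symmetric matrix $M$ is $\Top(M)$. The diagonal matrix with diagonal $h$ is $D_h$, and $\circ$ is the entrywise product.

\section{Problem formulation}

Let $x_1,\dots,x_n\in\R^d$ be the targets and let $1\le r\le d$. Write $v_i(P)=x_i^TPx_i$ and $v(P)=\min_iv_i(P)$. The problem and its relaxation are
\begin{equation}
\FPCA=\max_{P\in\G}v(P),\qquad
\SDR=\max\{v(Q):\ 0\preceq Q\preceq I,\ \Tr Q\le r\}.
\end{equation}
Clearly $\FPCA\le\SDR\le\min_i\|x_i\|^2$. We will bound SDR using Ky Fan's inequality: $\Tr(MQ)\le\Top(M)$ for every $M\succeq0$ and every feasible $Q$.

Call a matrix $Y$ \emph{tangent} at $P\in\G$ if $Y=PY(I-P)$. Such a matrix defines a curve in $\G$,
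\begin{equation}\label{curve}
e^{s(Y^T-Y)}Pe^{-s(Y^T-Y)}=P+s(Y+Y^T)+s^2(Y^TY-YY^T)+O(|s|^3\|Y\|^3).
\end{equation}
These curves, with $\|Y\|_F=1$ and $s$ small, cover a neighborhood of $P$ in $\G$.

\section{Factorized formulation}

The algorithm of \cite{zw} applies sub-gradient descent to the unconstrained problem
\begin{equation}
\text{F-FPCA:}\qquad \min_{U\in\R^{d\times r}}f(U),\qquad f=\max_if_i,\qquad f_i(U)=\|x_i-UU^Tx_i\|^2-\|x_i\|^2 .
\end{equation}
Its global optimum is $-\FPCA$ \cite{zw}. We need the corresponding statement for local optima.

\begin{proposition}\label{prop:fact}
If $U$ is a local minimizer of F-FPCA with $\|U\|<\sqrt2$, then $-f(U)=v(P)$ for some local maximizer $P$ of FPCA. Conversely, if $U^TU=I$ and $UU^T$ is a local maximizer of FPCA, then $U$ is a local minimizer of F-FPCA.
\end{proposition}
\begin{proof}
See Appendix \ref{app:fact}.
\end{proof}

All the results below therefore apply to F-FPCA as well. The norm restriction cannot be dropped. For example, if $d>n$ and $r=1$, then any $U$ that is orthogonal to all the targets and has $\|U\|>\sqrt2$ is a local minimizer with $f(U)=0$.

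\textbf{Relation to other landscape results:}
Factorized semidefinite programs with smooth feasible sets generically have no spurious optima once the rank is of order $\sqrt n$ \cite{boumal}. For smaller ranks, local maxima of the factorized MaxCut relaxation have a gap of $O(1/r)$ \cite{mei}, improving on \cite{montanari}. These results do not cover the constraint $Q\preceq I$, and Proposition \ref{prop:lower} shows that the rate $1/r$ is false for FPCA in general. We borrow from \cite{mei} the idea of summing the second order condition over a family of projected directions. To bound the cost of these projections, we adapt the heat flow and entropy dissipation argument with which Gurel-Gurevich, Nachmias and Sachdeva \cite{ggns} sharpened the localization theorem for electrical flows \cite{srs}. We replace the entropy by a bounded functional, which avoids a factor of $\log n$ in our setting.

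\section{Analysis - the non-orthogonal case}

In this section, we bound the value of every local optimum and show that the bound is tight. We use a single assumption, with a parameter $\kappa=1+\eps\ge1$.

\begin{description}
\item[\textbf{A1}:] There are scalars $c_i>0$ such that $Z=(c_1x_1,\dots,c_nx_n)$ satisfies $I\preceq Z^TZ\preceq\kappa I$.
\end{description}

Any linearly independent targets satisfy \textbf{A1} with $\kappa$ equal to the condition number of their correlation matrix. Orthogonal targets correspond to $\kappa=1$. The norms are unrestricted.

\begin{proposition}[Main result]\label{prop:main}
There is an absolute constant $C$ such that, under \textbf{A1}, every local maximizer $P$ of FPCA satisfies:
\begin{enumerate}
\item[(a)] $v(P)\ge\SDR/\kappa$.
\item[(b)] $v(P)\ge\big(1-C\kappa^4\rho(\eps,r)\big)\,\SDR$, where $\rho$ is defined in \eqref{rho}.
\item[(c)] If $v(P)\le\frac23\min_i\|x_i\|^2$, then $v(P)\ge(1-C\kappa^8/r)\,\SDR$.
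\end{enumerate}
\end{proposition}

The proof uses the following form of the second order optimality conditions.

\begin{definition}
Let $Z=(z_1,\dots,z_n)\in\R^{n\times n}$ be invertible, let $\lambda_1,\dots,\lambda_n>0$, and put $M=\sum_i\lambda_iz_iz_i^T$. A projection $P$ is \emph{$\delta$-stationary} for $(Z,\lambda)$ if $MP=PM$ and
\begin{equation}\label{stat}
\Tr\big(M(Y^TY-YY^T)\big)\le\delta\,\Tr\big(M(Y^TY+YY^T)\big)
\end{equation}
for every tangent $Y$ that satisfies $z_i^TYz_i=0$ for all $i$.
\end{definition}

This property is unchanged by a common scaling of the weights, and by replacing $(z_i,\lambda_i)$ with $(c_iz_i,\lambda_i/c_i^2)$.

\begin{proof}[Proof of Proposition \ref{prop:main}]
Let $t=v(P)$, and assume that $t<\SDR$, since otherwise there is nothing to prove. We use four lemmas, which are proved in the appendices. The first one isolates the relevant targets.

\begin{lemma}\label{lem:reduce}
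There are a set $\A\subset[n]$ with $|\A|>r$ and a projection $P_0\in\G$ with the following properties. The range of $P_0$ lies in $V=\operatorname{span}\{x_i:i\in\A\}$, we have $v_i(P_0)=t$ for all $i\in\A$, and every $P'\in\G$ close enough to $P_0$ satisfies
\begin{equation}\label{rigid}
v_i(P')\ge t\ \ \forall i\in\A\quad\Longrightarrow\quad v_i(P')=t\ \ \forall i\in\A.
\end{equation}
\end{lemma}

By \textbf{A1}, the eigenvalues of $B=\sum_{i\in\A}c_i^2x_ix_i^T$ on $V$ lie in $[1,\kappa]$. Therefore
\[
t\sum_{i\in\A}c_i^2=\Tr(BP_0)\ge r,\qquad \SDR\sum_{i\in\A}c_i^2\le\Top(B)\le\kappa r,
\]
which proves (a).

For (b) and (c), discard the targets outside $\A$ and work inside $V$. This preserves the assumptions and can only increase SDR. From now on $\A=[n]$ and $n=d>r$. Lagrange multipliers at $P_0$ may vanish or fail to be unique, and the next lemma removes these degeneracies.

\begin{lemma}\label{lem:barrier}
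There are sequences $X_k\to(x_1,\dots,x_n)$, $P_k\to P_0$ and $\delta_k\to0$ such that $P_k\in\G$ is $\delta_k$-stationary for $X_k$ with some positive weights.
\end{lemma}

If a stationary projection were the leading eigenspace of $M$, then its weights would certify optimality. The main step is to show that, for bounded $\kappa$, only a bounded number of eigenvectors can be significantly out of place.

\begin{lemma}\label{lem:few}
Let $1\le r<n$, and let $Z\in\R^{n\times n}$ satisfy $I\preceq Z^TZ\preceq\kappa I$ with $\kappa=1+\eps>1$. Let $P$ have rank $r$ and be $\delta$-stationary for $(Z,\lambda)$, where $\delta\le\eps/(\kappa n)$. Let $u_1,\dots,u_n$ be a common orthonormal eigenbasis of $M$ and $P$. Denote the eigenvalues of $M$ by $\mu_1\ge\dots\ge\mu_n$, and scale $\lambda$ so that $\mu_r=1$. Define
\[
J=\{j>r:Pu_j=u_j\},\qquad W=\{l\le r:Pu_l=0\}.
\]
Then, for an absolute constant $C_0$,
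\begin{equation}\label{few}
\sum_{p\in J\cup W}\frac{|\mu_p-1|}{|\mu_p-1|+\eps}\le C_0\kappa^2 .
\end{equation}
\end{lemma}

The few misplaced eigenvalues may be arbitrarily far from $1$, so $\lambda$ itself can be a poor certificate. We repair it by clipping the weights to an interval $[1-\theta,1+\theta]$. Intuitively, the misplaced eigenvectors then cost $\theta/r$ and the clipping costs $\eps^2/(\theta+\theta^2)$. Balancing the two terms gives $\rho$.

\begin{lemma}\label{lem:clip}
In the setting of Lemma \ref{lem:few}, there is a positive combination $\widetilde M$ of the matrices $z_iz_i^T$ such that
\[
\Tr(\widetilde MP)\ge(1-\gamma)\Top(\widetilde M),\qquad \gamma=C\kappa^4\rho(\eps,r).
\]
If $z_i^T(I-P)z_i\ge0.3$ for all $i$, then such a combination also exists for $\gamma=C\kappa^8/r$.
\end{lemma}

To finish, fix $\kappa'>\kappa$. For large $k$, the columns $x_{k,i}$ of $X_k$ can be rescaled to vectors $z_i$ such that Lemma \ref{lem:clip} applies to $P_k$ with $\kappa'$ in place of $\kappa$. In case (c) we have $x_i^T(I-P_0)x_i\ge\|x_i\|^2/3$, and so $z_i^T(I-P_k)z_i\ge0.3\|z_i\|^2\ge0.3$ for large $k$. We may assume $\gamma<1$. If $Q$ solves SDR, then $(1-\gamma)\Tr(\widetilde MQ)\le\Tr(\widetilde MP_k)$, and hence
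\[
(1-\gamma)\min_ix_{k,i}^TQx_{k,i}\le\max_ix_{k,i}^TP_kx_{k,i}.
\]
As $k\to\infty$ this becomes $(1-\gamma)\SDR\le t$. Letting $\kappa'\downarrow\kappa$ proves (b) and (c).
\end{proof}

One might hope that the landscape is exactly benign for small $\eps$, or that the exponents in $\rho$ are artifacts of the proof. Neither is true.

\begin{proposition}\label{prop:lower}
There is an absolute constant $c>0$ with the following property. For every $r\ge3$ and $0<\eps\le1$, there are $n=d\le2r$ targets satisfying \textbf{A1} and a strict local maximizer $P$ such that
\[
v(P)\le\big(1-c\,\rho(\eps,r)\big)\,\FPCA .
\]
There is also such an example with $v(P)\le\frac23\min_i\|x_i\|^2$ and $v(P)\le(1-c\,\eps/r)\,\FPCA$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

The second example shows that the dependence on $r$ in part (c) is optimal. The first example and part (b) give the following characterization.

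\begin{corollary}
Let $r\ge3$ and $0<\eps\le1$. The supremum of $1-v(P)/\FPCA$, over all targets satisfying \textbf{A1} and all local maximizers $P$, lies between $c\,\rho(\eps,r)$ and $16C\rho(\eps,r)$. The same is true with SDR in place of FPCA.
\end{corollary}

\section{Examples}

\subsection{Gaussian targets}
Let the targets have independent standard Gaussian entries, as in the simulations of \cite{zw}, and let $d\ge16n$. With probability at least $1-2e^{-n/2}$, all the singular values of $(x_1,\dots,x_n)$ lie within $2\sqrt n$ of $\sqrt d$ \cite[Thm.~II.13]{davidson}. On this event the Gram matrix has condition number $\kappa\le1+32\sqrt{n/d}\le9$. By part (b), every local optimum at every rank has a relative gap of
\[
O\left(\min\left\{\Big(\frac{n}{dr}\Big)^{1/2},\ \Big(\frac{n}{dr^2}\Big)^{1/3}\right\}\right).
\]
Moreover, $\SDR\le\frac1n\Top(\sum_ix_ix_i^T)\le\frac{9r}{n}\min_i\|x_i\|^2$. By part (c), the gap is therefore also $O(1/r)$ when $r\le n/14$. The decay in $r$ and in $d$ agrees with the two trends reported in \cite{zw}.

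\subsection{Ill-conditioned targets}
Some dependence on $\kappa$ is necessary. Let $a_1,\dots,a_{r+1}$ be the unit vertices of a regular simplex centered at the origin of $\R^r$, and let $x_i=(a_i,\sqrt{\kappa/r})\in\R^{r+1}$. The Gram matrix has condition number $\kappa$. The projection $P$ onto the first $r$ coordinates commutes with $\sum_ix_ix_i^T$, and no nonzero tangent $Y$ has $x_i^TYx_i=0$ for all $i$. By Lemma \ref{lem:sosc} in Appendix \ref{app:lower}, $P$ is a strict local maximizer. Its value is $1$, whereas $\FPCA\ge\kappa/r$. In particular, part (a) is exact for $r=1$.

\section{Conclusion}
We extended the landscape analysis of FPCA from orthogonal to linearly independent targets. Spurious local optima exist arbitrarily close to orthogonality, and for $\kappa\le2$ and $r\ge3$ their worst relative loss is of order $\min\{\eps/\sqrt r,(\eps/r)^{2/3}\}$.

Several questions remain. Our constant $C$ is large, so part (a) is the informative bound at small ranks. We have not tried to optimize $C$ or the powers of $\kappa$. The results describe local optima and do not bound the time needed to reach one. It would also be interesting to treat the block formulation used in machine learning.

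\appendices

\section{Proof of Proposition \ref{prop:fact}}\label{app:fact}

Take an open neighborhood of $U$, contained in $\{\|U'\|<\sqrt2\}$, on which $f\ge f(U)$. Replace $U$ by a point of this neighborhood that has the same value and the fewest active indices, that is, indices with $f_i=f$. It is still a local minimizer. No sufficiently small perturbation can now weakly decrease all the active $f_i$ and strictly decrease one of them. Such a perturbation would either lower $f$ or shrink the active set.

Let $s_1,\dots,s_r$ be the singular values of $U$, with orthonormal left singular vectors $o_1,\dots,o_r$. Then
\begin{equation}\label{svd}
-f_i(U)=\sum_lg(s_l)(o_l^Tx_i)^2,\qquad g(s)=2s^2-s^4 .
\end{equation}
The function $g$ increases on $[0,1]$ to $g(1)=1$, decreases on $[1,\infty)$, and is positive on $(0,\sqrt2)$.

If all $s_l=1$, then $P=UU^T$ has $v(P)=-f(U)$. It is a local maximizer, because by \eqref{curve} every nearby projection comes from a small rotation of $U$.

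Otherwise, moving any $s_l\ne1$ towards $1$ shows that $o_l$ is orthogonal to all the active targets. Fix such an $l$. Suppose that some active $x_i$ has a nonzero component $y$ orthogonal to $o_1,\dots,o_r$. Rotate $o_l$ slightly towards $y$, and increase $s_l$ slightly if it is zero. Every active $f_j$ then decreases by a positive multiple of $(y^Tx_j)^2$, which is impossible. Hence every active $x_i$ lies in the span of those $o_l$ with $s_l=1$. It follows that $-f(U)=\|x_i\|^2\ge\FPCA$. On the other hand, \eqref{svd} gives $-f(U)\le v(\sum_lo_lo_l^T)$. So $P=\sum_lo_lo_l^T$ is a global maximizer with the required value.

For the converse, let $U'$ be near $U$ and let $P'$ project onto its range. Then $P'$ is near $UU^T$, and \eqref{svd} gives $-f(U')\le v(P')\le v(UU^T)=-f(U)$. \qed

\section{Proof of Lemma \ref{lem:reduce}}

Take an open neighborhood of $P$ on which $v\le t$. Among its points with $v=t$, let $P_0$ be one whose active set $\A=\{i:v_i(P_0)=t\}$ is smallest. Inactive indices remain inactive near $P_0$, so minimality implies \eqref{rigid}.

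The space $V$ is not contained in the range of $P_0$, since otherwise $t=\|x_i\|^2\ge\SDR$ for $i\in\A$. Choose an orthonormal basis $u_1,\dots,u_r$ of this range that diagonalizes the squared norm of the projection onto $V$. Write $u_l=a_l+b_l$ with $a_l\in V$ and $b_l\perp V$. Then the $a_l$ are mutually orthogonal, and so are the $b_l$.

If both $a_l$ and $b_l$ are nonzero for some $l$, rotate $u_l$ slightly towards $a=a_l$ in the plane they span. Otherwise, each $u_l$ lies in $V$ or in $V^\perp$, and there is a nonzero $a\in V$ orthogonal to all of them. If some $u_l$ lies in $V^\perp$, rotate it slightly towards $a$.

In both cases the basis stays orthonormal, and each $v_i$ with $i\in\A$ increases by a positive multiple of $(a^Tx_i)^2$. These numbers are not all zero, which contradicts \eqref{rigid}. Thus the range of $P_0$ is a proper subspace of $V$, and $|\A|>r$. \qed

\section{Proof of Lemma \ref{lem:barrier}}

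We use a logarithmic barrier \cite{fiacco}, and then perturb the targets to obtain exact commutation.

Let $\mathcal B\subset\G$ be a closed Frobenius ball around $P_0$ on which \eqref{rigid} holds. The {\L}ojasiewicz inequality \cite[Cor.~2.6.7]{bcr} states the following. If $\alpha$ and $\beta$ are continuous semialgebraic functions on a compact semialgebraic set, and $\alpha$ vanishes wherever $\beta$ does, then $|\alpha|\le K|\beta|^\vartheta$ for some $K$ and some $\vartheta\in(0,1]$. By \eqref{rigid}, it gives
\begin{equation}\label{loj}
\max_i|v_i(P')-t|\le K\max_i\big(t-v_i(P')\big)_+^{\vartheta},\qquad P'\in\mathcal B .
\end{equation}

Put $\eta=(\log k)^2$, and let $P_k$ maximize
\[
\Psi(P')=\sum_i\log\big(v_i(P')-t+1/k\big)+\eta\Tr(P_0P')
\]
over the part of $\mathcal B$ where the logarithms are defined. The maximum exists because $\Psi\to-\infty$ when one of their arguments tends to zero. Since $\Tr(P_0P')=r-\frac12\|P'-P_0\|_F^2$, comparison with $P_0$ gives
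\[
\tfrac\eta2\|P_k-P_0\|_F^2\le n\log k+O(1).
\]
Thus $P_k\to P_0$, and $P_k$ is an interior point for large $k$.

Define $\lambda_i=(v_i(P_k)-t+1/k)^{-1}$ and $M=\sum_i\lambda_ix_ix_i^T$, and let $\mu$ be the smallest eigenvalue of $M$. By \eqref{loj}, every $\lambda_i$ is at least $k^\vartheta/(K+1)$. The targets form a basis, so $\eta^2/\mu\to0$.

We expand $\Psi$ at $P_k$ along \eqref{curve}. The first order condition says that $M+\eta P_0$ commutes with $P_k$. Hence
\[
M'=P_kMP_k+(I-P_k)M(I-P_k)
\]
satisfies $\|M-M'\|\le\eta$ and $M'\succeq\mu I$. The matrices $Y^TY$ and $YY^T$ commute with $P_k$, so their inner products with $M$ and with $M'$ agree. The second order condition therefore gives, for every tangent $Y$,
\begin{equation}\label{second}
\Tr\big(M'(Y^TY-YY^T)\big)\le\eta\|Y\|_F^2+2\sum_i(\lambda_ix_i^TYx_i)^2 .
\end{equation}

The matrix $\Delta=M^{1/2}-M'^{1/2}$ solves $M^{1/2}\Delta+\Delta M'^{1/2}=M-M'$, so $\|\Delta\|\le\eta/(2\sqrt\mu)$. Let $X_k$ have columns $x_i'=M'^{1/2}M^{-1/2}x_i$. Then $x_i'\to x_i$, and $\sum_i\lambda_ix_i'x_i'^T=M'$ commutes with $P_k$.

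The vectors $o_i=\sqrt{\lambda_i}M^{-1/2}x_i$ form an orthonormal basis. If $x_i'^TYx_i'=0$ for all $i$, then
\[
\lambda_ix_i^TYx_i=o_i^T\big(M^{1/2}YM^{1/2}-M'^{1/2}YM'^{1/2}\big)o_i=o_i^T\big(\Delta YM^{1/2}+M'^{1/2}Y\Delta\big)o_i .
\]
Consequently,
\[
2\sum_i(\lambda_ix_i^TYx_i)^2\le4\|\Delta\|^2\big(\|YM^{1/2}\|_F^2+\|M'^{1/2}Y\|_F^2\big)\le\frac{\eta^2}{\mu}\Tr\big(M'(Y^TY+YY^T)\big).
\]
Together with \eqref{second}, this proves \eqref{stat} with $\delta_k=(\eta+\eta^2)/\mu\to0$. \qed

\section{Proof of Lemma \ref{lem:few}}

We start with an estimate for graph Laplacians. Its proof follows the method of \cite{ggns}.

\begin{lemma}\label{lem:heat}
Let $L$ be the symmetric matrix with $h^TLh=\frac12\sum_{a,b}w_{ab}(h_a-h_b)^2$, where $w_{ab}=w_{ba}\ge0$. Let $\nu\in\R^n$ have positive entries. Suppose that finitely many vectors $\psi_k\in\R^n$ satisfy
\[
\sum_k(\psi_k^Th)^2\le K\,\mathcal D(h),\qquad \mathcal D(h)=\sum_{a,b}\frac{w_{ab}(h_a-h_b)^2}{(1+h_a)(1+h_b)},
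\]
for all $h\ge0$ with $\nu^Th=1$. Then, with the convention $0/0=0$,
\[
\sum_k\ \sup_{h\in\R^n}\frac{(\psi_k^Th)^2}{h^TLh}\le4K\sum_a\nu_a .
\]
\end{lemma}

\begin{proof}
For each standard basis vector $e_a$, let $h^a(t)=\exp(-tD_\nu^{-1}L)e_a/\nu_a$. The off-diagonal entries of $-L$ are nonnegative and its columns sum to zero. So $h^a(t)\ge0$ and $\nu^Th^a(t)=1$ for all $t\ge0$. Direct differentiation gives
\[
\frac{d}{dt}\sum_b\nu_b\log\big(1+h^a_b(t)\big)=\frac12\mathcal D\big(h^a(t)\big).
\]
The sum on the left always lies in $[0,1]$. Therefore $\int_0^\infty\sum_k(\psi_k^Th^a(t))^2\,dt\le2K$.

Multiply by $\nu_a$ and sum over $a$. With $\widetilde L=D_\nu^{-1/2}LD_\nu^{-1/2}$, we obtain
\[
\sum_k\int_0^\infty\big\|e^{-t\widetilde L}D_\nu^{-1/2}\psi_k\big\|^2dt\le2K\sum_a\nu_a .
\]
Diagonalizing $\widetilde L$ shows that the $k$-th integral equals $\frac12\sup_h(\psi_k^Th)^2/h^TLh$.
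\end{proof}

We now prove Lemma \ref{lem:few}. Let $m=|J|=|W|$, and assume $m\ge1$. Put
\[
\Lambda=D_\lambda,\qquad \Gamma=\Lambda^{-1},\qquad N=M^{-1},\qquad \alpha_p=1/\mu_p,\qquad \eps_0=\eps/\kappa=1-1/\kappa .
\]
The statement is invariant under $(Z,P)\mapsto(OZ,OPO^T)$ for orthogonal $O$. By the polar decomposition, we may thus assume $Z\Lambda^{1/2}=M^{1/2}$. Then $M=\Lambda^{1/2}Z^TZ\Lambda^{1/2}$, so $\Lambda\preceq M\preceq\kappa\Lambda$. Hence
\begin{equation}\label{NG}
0\preceq\Gamma-N\preceq\eps_0\Gamma,\qquad I+N\preceq I+\Gamma\preceq\kappa(I+N).
\end{equation}
Below, the indices $a,b$ refer to the standard basis and $j,l,p$ refer to the eigenbasis.

\textbf{Step 1: comparing the two bases.}
Define
\[
q(x)=\frac{(x-1)^2}{1+x}+\eps_0^2(1+x),\qquad s(x)=\sqrt{(1+x)q(x)}=\sqrt{(x-1)^2+\eps_0^2(1+x)^2}.
\]
By \eqref{NG}, $\|(I+\Gamma)^{-1/2}(\Gamma-N)u\|^2\le\eps_0^2u^T(I+\Gamma)u$ for every $u$. Using \eqref{NG} again, together with $\|y+y'\|^2\le2\|y\|^2+2\|y'\|^2$, we get
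\begin{align*}
u^Tq(N)u&\le2\kappa\|(I+\Gamma)^{-1/2}(\Gamma-I)u\|^2+(2\kappa+1)\eps_0^2u^T(I+\Gamma)u\le3\kappa\,u^Tq(\Gamma)u,\\
u^Tq(\Gamma)u&\le2\|(I+N)^{-1/2}(N-I)u\|^2+3\eps_0^2u^T(I+\Gamma)u\le3\kappa\,u^Tq(N)u .
\end{align*}
The geometric mean $A\#B=A^{1/2}(A^{-1/2}BA^{-1/2})^{1/2}A^{1/2}$ of positive definite matrices is monotone in both arguments \cite[Ch.~4]{bhatia}. Apply this to $T=s(N)=(I+N)\#q(N)$ and $S=s(\Gamma)=(I+\Gamma)\#q(\Gamma)$. It follows that
\begin{equation}\label{ST}
T\preceq2\kappa S,\qquad S\preceq2\kappa T .
\end{equation}
The matrix $S$ is diagonal, and we denote its diagonal entries by $\sigma_a$. The matrix $T$ has eigenvectors $u_p$ and eigenvalues $s_p=s(\alpha_p)$.

\textbf{Step 2: using the second order condition.}
Let $\mathcal H$ be the space of matrices $\Omega=\sum\omega_{jl}u_ju_l^T$, where $u_j$ runs over the eigenvectors in the range of $P$ and $u_l$ over those in its kernel. Equip $\mathcal H$ with the Euclidean norm
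\[
\|\Omega\|_s^2=\sum(s_j+s_l)\omega_{jl}^2 .
\]
The matrices $E_{jl}=u_ju_l^T/\sqrt{s_j+s_l}$ form an orthonormal basis. Let $\mathcal H_0$ be the subspace of matrices whose diagonal in the standard basis is zero.

Substitute $Y=M^{-1/2}\Omega M^{-1/2}$ in \eqref{stat}. The constraints $z_i^TYz_i=0$ become $\Omega\in\mathcal H_0$. Since $\delta\alpha_p\le\delta s_p/\eps_0\le s_p/n$, we obtain
\begin{equation}\label{hess}
\sum(\alpha_j-\alpha_l)\omega_{jl}^2\le\frac1n\|\Omega\|_s^2,\qquad\Omega\in\mathcal H_0 .
\end{equation}
The quadratic form on the left is diagonal in the basis $E_{jl}$, with entries
\[
\chi_{jl}=\frac{\alpha_j-\alpha_l}{s_j+s_l}\in[-1,1].
\]

Let $\ell=\ell_{jl}$ be the squared distance from $E_{jl}$ to $\mathcal H_0$. The projection of $E_{jl}$ onto $\mathcal H_0$ has squared norm $1-\ell$, and its $E_{jl}$ coordinate is also $1-\ell$. The squares of its other coordinates thus sum to $\ell(1-\ell)$. Applying \eqref{hess} to it gives $\chi_{jl}(1-\ell)^2-\ell(1-\ell)\le(1-\ell)/n$. Hence
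\begin{equation}\label{chi}
\chi_{jl}\le2\ell_{jl}+1/n,
\end{equation}
which also holds trivially when $\ell=1$.

\textbf{Step 3: reduction to a Laplacian.}
Put $\psi_{jl}=(u_j\circ u_l)/\sqrt{s_j+s_l}$, so that $\Tr(D_hE_{jl})=\psi_{jl}^Th$. The orthogonal complement of $\mathcal H_0$ in $\mathcal H$ consists of the matrices $\sum(\psi_{jl}^Th)E_{jl}$ with $h\in\R^n$. Therefore
\[
\ell_{jl}=\sup_h\frac{(\psi_{jl}^Th)^2}{\mathcal E(h)},\qquad \mathcal E(h)=\sum_{j',l'}(\psi_{j'l'}^Th)^2,
\]
where the last sum is over the whole basis of $\mathcal H$.

Consider the commutator $F=PD_h-D_hP$. In the standard basis, $F_{ab}=P_{ab}(h_b-h_a)$. In the eigenbasis, its only nonzero entries are $u_j^TFu_l=-u_l^TFu_j=(u_j\circ u_l)^Th$, with $u_j$ in the range and $u_l$ in the kernel. View $F$ as a vector in $\R^n\otimes\R^n$. By \eqref{ST},
\[
\mathcal E(h)=\tfrac12\big\langle F,(T\otimes I+I\otimes T)^{-1}F\big\rangle\ge\frac1{4\kappa}\sum_{a,b}\frac{F_{ab}^2}{\sigma_a+\sigma_b}=\frac{h^TLh}{2\kappa},
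\]
where $L$ is the Laplacian with weights $w_{ab}=P_{ab}^2/(\sigma_a+\sigma_b)$. Thus
\begin{equation}\label{ell}
\ell_{jl}\le2\kappa\sup_h\frac{(\psi_{jl}^Th)^2}{h^TLh}.
\end{equation}

\textbf{Step 4: applying Lemma \ref{lem:heat}.}
Define
\[
\nu_a=\frac mn+\sum_{p\in J\cup W}(u_p)_a^2\Big(1+\frac{\sigma_a}{2\kappa s_p}\Big).
\]
By \eqref{ST}, $\sum_a\nu_a\le5m$. Let $h\ge0$ satisfy $\nu^Th=1$, and put $B=I+D_h$. For $u$ in $\mathcal U=\operatorname{span}\{u_p:p\in J\cup W\}$, the Cauchy--Schwarz inequality gives
\[
u^TD_hu\le\|u\|^2\sum_{p\in J\cup W}u_p^TD_hu_p\le\|u\|^2,\qquad
u^TSD_hu\le u^TTu\sum_{p\in J\cup W}\frac{u_p^TSD_hu_p}{s_p}\le2\kappa\,u^TTu .
\]
So $u^TBu\le2\|u\|^2$ and $u^TSBu\le4\kappa\,u^TTu$ on $\mathcal U$.

Now take $\Omega=\sum_{j\in J,\,l\in W}(\psi_{jl}^Th)E_{jl}$. Its rows and columns lie in $\mathcal U$. Applying the last two bounds to columns and to rows,
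\begin{align*}
\sum_{a,b}\Omega_{ab}^2(\sigma_a+\sigma_b)(1+h_a)(1+h_b)&=\|(SB)^{1/2}\Omega B^{1/2}\|_F^2+\|B^{1/2}\Omega(SB)^{1/2}\|_F^2\\
&\le8\kappa\big(\|T^{1/2}\Omega\|_F^2+\|\Omega T^{1/2}\|_F^2\big)=8\kappa\|\Omega\|_s^2 .
\end{align*}
We also have $\sum_{a,b}\Omega_{ab}F_{ab}=\sum_{J\times W}(\psi_{jl}^Th)^2=\|\Omega\|_s^2$. Another application of Cauchy--Schwarz yields $\|\Omega\|_s^4\le8\kappa\|\Omega\|_s^2\,\mathcal D(h)$, that is,
\[
\sum_{J\times W}(\psi_{jl}^Th)^2\le8\kappa\,\mathcal D(h).
\]
Lemma \ref{lem:heat} and \eqref{ell} now give $\sum_{J\times W}\ell_{jl}\le2\kappa\cdot32\kappa\cdot5m=320\kappa^2m$. By \eqref{chi},
\begin{equation}\label{sumchi}
\sum_{J\times W}\chi_{jl}\le641\kappa^2m .
\end{equation}

\textbf{Step 5: conclusion.}
For $j\in J$ and $l\in W$ we have $\alpha_j\ge1\ge\alpha_l$. Since $s(x)\le|x-1|+\eps_0(1+x)$, it follows that $s_j+s_l\le\alpha_j-\alpha_l+4\eps_0\alpha_j$. Hence
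\[
\chi_{jl}\ge\frac{y}{y+4\eps_0},\qquad y=1-\frac{\mu_j}{\mu_l}\ge\max\Big\{1-\mu_j,\ \frac{\mu_l-1}{\mu_l}\Big\}.
\]
Let $\beta_p$ denote the $p$-th term of \eqref{few}. Since $\eps_0\le\min\{1,\eps\}$, we get $\chi_{jl}\ge\frac15\max\{\beta_j,\beta_l\}\ge\frac1{10}(\beta_j+\beta_l)$. The left side of \eqref{sumchi} is therefore at least $\frac m{10}\sum_{p\in J\cup W}\beta_p$. This proves \eqref{few} with $C_0=6410$. \qed

\section{Proof of Lemma \ref{lem:clip}}

We first record a perturbation identity of Davis--Kahan type \cite{davis}. The matrix $R=Z^T-Z^{-1}$ has $\|R\|\le\sqrt\kappa-1/\sqrt\kappa\le\eps$. For any weights $\lambda'$, the equation $ZD_{\lambda'}Z^Tu=\mu u$ implies
\begin{equation}\label{eig}
(\mu-\lambda_i')\,z_i^Tu=\mu\,(Ru)_i .
\end{equation}
In addition, for any orthonormal vectors $y_1,\dots,y_k$ and any $\mathcal I\subset[n]$,
\begin{equation}\label{bessel}
\sum_{p\le k}\sum_{i\in\mathcal I}(Ry_p)_i^2\le\eps^2\min\{k,|\mathcal I|\}.
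\end{equation}

For $\theta\ge2\eps$, let $\lambda_i^\theta$ be the point of $[1-\theta,1+\theta]$ nearest to $\lambda_i$. These weights are positive. Define
\[
M_\theta=\sum_i\lambda_i^\theta z_iz_i^T,\qquad \mathcal I_+=\{i:\lambda_i>1+\theta\},\qquad \mathcal I_-=\{i:\lambda_i<1-\theta\},\qquad n_\theta=|\mathcal I_+|+r\,\mathbf 1_{\{\theta<1\}} .
\]
Note that $n_\theta$ is non-increasing in $\theta$, and that $\mathcal I_-$ is empty for $\theta\ge1$.

For positive weights $\lambda'$, the $k$-th largest eigenvalue of $ZD_{\lambda'}Z^T$ lies between the $k$-th largest weight and $\kappa$ times that weight. Since $\mu_r=1$, the $r$-th largest $\lambda_i$ lies in $[1/\kappa,1]$, and it is not clipped. So the $r$-th largest eigenvalue of $M_\theta$ lies in $[1/\kappa,\kappa]\subset[1-\theta/2,1+\theta/2]$. It also follows that $|\mathcal I_+|<r$, and that $\Top(M_\theta)\ge\max\{r/\kappa,(1+\theta)|\mathcal I_+|\}$. Hence
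\begin{equation}\label{denom}
r\le\kappa\Top(M_\theta),\qquad n_\theta\le\frac{3\kappa}{1+\theta}\Top(M_\theta).
\end{equation}

\textbf{Step 1: the cost of clipping.}
Let $P_*=\sum_{p\le r}u_pu_p^T$ and $\Phi(\theta)=\Top(M_\theta)-\Tr(M_\theta P_*)$. This function is Lipschitz, and it vanishes for large $\theta$. Let $P_\theta$ project onto $r$ leading eigenvectors of $M_\theta$. The function $\theta'\mapsto\Top(M_{\theta'})-\Tr(M_{\theta'}P_\theta)$ has a minimum at $\theta$. Thus, for almost every $\theta$,
\[
-\Phi'(\theta)=\sum_{i\in\mathcal I_+}z_i^T(P_*-P_\theta)z_i+\sum_{i\in\mathcal I_-}z_i^T(P_\theta-P_*)z_i\le\sum_{i\in\mathcal I_+}z_i^T(I-P_\theta)z_i+\sum_{i\in\mathcal I_-}z_i^TP_\theta z_i .
\]
Apply \eqref{eig} to the eigenvectors $u$ of $M_\theta$:
\begin{itemize}
\item If $u$ is in the kernel of $P_\theta$, its eigenvalue is at most $\kappa\le1+\theta/2$. So $|z_i^Tu|\le\frac{2\kappa}\theta|(Ru)_i|$ for $i\in\mathcal I_+$.
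\item If $u$ is in the range of $P_\theta$, its eigenvalue is at least $1-\theta/2$. So $|z_i^Tu|\le\frac2\theta|(Ru)_i|$ for $i\in\mathcal I_-$.
\end{itemize}
By \eqref{bessel}, $-\Phi'(\theta)\le4\kappa^2\eps^2n_\theta/\theta^2$. Integrating from $\theta$ to infinity gives
\begin{equation}\label{phi}
\Phi(\theta)\le4\kappa^2\eps^2n_\theta/\theta .
\end{equation}

\textbf{Step 2: the cost of the misplaced eigenvectors.}
Since $|J|=|W|$,
\[
\Tr\big(M_\theta(P_*-P)\big)=\sum_{l\in W}(u_l^TM_\theta u_l-1)+\sum_{j\in J}(1-u_j^TM_\theta u_j).
\]
Each term is at most $2\kappa\theta$, because $(1-\theta)I\preceq M_\theta\preceq\kappa(1+\theta)I$.

For a second bound, apply \eqref{eig} to $M$. It gives $|z_i^Tu_p|\le|(Ru_p)_i|/|1-\lambda_i|$ whenever $\lambda_i<1\le\mu_p$ or $\mu_p\le1<\lambda_i$. Hence, for $l\in W$ and $j\in J$,
\begin{align*}
u_l^TM_\theta u_l-1&\le\mu_l-1+\sum_{i\in\mathcal I_-}(1-\lambda_i)(z_i^Tu_l)^2\le\mu_l-1+\frac1\theta\sum_{i\in\mathcal I_-}(Ru_l)_i^2,\\
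1-u_j^TM_\theta u_j&\le1-\mu_j+\sum_{i\in\mathcal I_+}(\lambda_i-1)(z_i^Tu_j)^2\le1-\mu_j+\frac1\theta\sum_{i\in\mathcal I_+}(Ru_j)_i^2 .
\end{align*}
Combine the two bounds and use \eqref{bessel}. Since $\min\{y,2\kappa\theta\}\le3\kappa\theta\,y/(y+\eps)$ for $y\ge0$, Lemma \ref{lem:few} gives
\[
\Tr\big(M_\theta(P_*-P)\big)\le\sum_{p\in J\cup W}\min\{|\mu_p-1|,2\kappa\theta\}+\frac{\eps^2n_\theta}\theta\le3C_0\kappa^3\theta+\frac{\eps^2n_\theta}\theta .
\]
Adding \eqref{phi}, we obtain
\begin{equation}\label{loss}
\Top(M_\theta)-\Tr(M_\theta P)\le3C_0\kappa^3\theta+5\kappa^2\eps^2n_\theta/\theta .
\end{equation}

\textbf{Step 3: the choice of $\theta$.}
We take $\widetilde M=M_\theta$ and $C=35C_0$. By \eqref{denom} and \eqref{loss},
\[
1-\frac{\Tr(M_\theta P)}{\Top(M_\theta)}\le3C_0\kappa^4\frac\theta r+15\kappa^3\frac{\eps^2}{\theta(1+\theta)} .
\]
For $\theta=2\eps\sqrt r$, the right side is at most $C\kappa^4\eps/\sqrt r$. If $\eps\le r$, then $\theta=2(\eps^2r)^{1/3}$ is also at least $2\eps$, and it gives $C\kappa^4(\eps/r)^{2/3}$. If $\eps>r$, then $\gamma>1$ and there is nothing to prove. This establishes the first claim.

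For the second claim, take $\theta=5\kappa$, so that $n_\theta=|\mathcal I_+|$. By assumption,
\[
0.3\,|\mathcal I_+|\le\sum_{l:\,Pu_l=0}\ \sum_{i\in\mathcal I_+}(z_i^Tu_l)^2 .
\]
The indices $l$ with $\mu_l>2$ belong to $W$, and by \eqref{few} there are at most $C_0\kappa^3$ of them. Each contributes at most $\kappa$. For the other indices, \eqref{eig} gives $|z_i^Tu_l|\le|(Ru_l)_i|/(2\kappa)$. By \eqref{bessel}, they contribute at most $|\mathcal I_+|/4$ in total. Thus $|\mathcal I_+|\le20C_0\kappa^4$, and the right side of \eqref{loss} is at most $35C_0\kappa^7$. Dividing by $\Top(M_\theta)\ge r/\kappa$ completes the proof. \qed

\section{Proof of Proposition \ref{prop:lower}}\label{app:lower}

We use the standard second order sufficient condition, in the following form.

\begin{lemma}\label{lem:sosc}
Suppose that all the $v_i(P)$ are equal, and that $P$ commutes with $M=\sum_i\lambda_ix_ix_i^T$, where all $\lambda_i>0$. Suppose also that $\Tr(M(Y^TY-YY^T))<0$ for every nonzero tangent $Y$ with $x_i^TYx_i=0$ for all $i$. Then $P$ is a strict local maximizer.
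\end{lemma}
\begin{proof}
Otherwise there are $P_k\to P$ with $P_k\ne P$ and $v_i(P_k)\ge v_i(P)$ for all $i$. Write $P_k$ as in \eqref{curve}, with $s_k>0$, $s_k\to0$ and $\|Y_k\|_F=1$. Passing to a subsequence, $Y_k\to Y$. Then $x_i^TYx_i\ge0$ for all $i$. The weighted sum of these numbers is $\Tr(MY)=0$, so they all vanish. But $0\le\Tr(M(P_k-P))/s_k^2\to\Tr(M(Y^TY-YY^T))$, a contradiction.
\end{proof}

\textbf{The construction.}
Put $\tau=\eps/6$. Let $h$ be an integer with
\begin{equation}\label{hrange}
2\le h\le\min\{(r+1)/2,\ (r/\tau)^{2/3}\},
\end{equation}
and let $q=r+1-h$, so that $h\le q\le r$. Take an orthonormal basis $p_1,\dots,p_h,g_1,\dots,g_q,w_1,\dots,w_q$ of $\R^n$, where $n=h+2q\le2r$. Define
\[
w_0=\frac1{\sqrt h}\sum_{j\le h}p_j,\qquad \bar p_j=p_j-\frac{w_0}{\sqrt h}\quad(j\le h),\qquad \bar p_k=0\quad(h<k\le q).
\]
Let $P$ be the projection whose kernel is spanned by $w_0,\dots,w_q$. It has rank $r$, and its range is spanned by the $\bar p_j$ and the $g_k$. For small $\zeta,\xi>0$, put
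\[
a_k=(1+\zeta)g_k+\tau\bar p_k\quad(k\le q),\qquad b_j=\bar p_j-\xi\sum_{k\le q}a_k\quad(j\le h),
\]
and consider the $n$ vectors
\[
y_k^\pm=a_k\pm w_k+\zeta w_0\quad(k\le q),\qquad y_j^0=b_j+\frac{w_0}{\sqrt h}\quad(j\le h).
\]
The targets are the vectors $y/\|Py\|$, so $v_i(P)=1$ for all $i$. We first choose $\zeta$ small, and then choose $\xi$ small depending on $\zeta$.

\textbf{Assumption A1 holds.}
At $\zeta=\xi=0$, the vectors $y_j^0$ and $y_k^\pm/\sqrt2$ are the images of the orthonormal basis $p_j$, $(g_k\pm w_k)/\sqrt2$ under $I+\tau\sum_k\bar p_kg_k^T$. This matrix has singular values in $[1-\tau,1+\tau]$. The Gram matrix therefore has condition number at most $(1+\tau)^2/(1-\tau)^2<1+6\tau=\kappa$. The inequality is strict, so it persists for small $\zeta$ and $\xi$.

\textbf{$P$ is a strict local maximizer.}
Let
\[
M=\frac12\sum_{k,\pm}y_k^\pm(y_k^\pm)^T+\frac{\zeta}{\xi\sqrt h}\sum_jy_j^0(y_j^0)^T .
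\]
Then $PMw_k=0$ for $k\ge1$. Since $\sum_j\bar p_j=0$, also $PMw_0=\zeta\sum_ka_k+\frac\zeta{\xi h}\sum_jb_j=0$. So $M$ commutes with $P$.

We claim that, for fixed $\zeta$ and small $\xi$, every unit vector $u$ in the range of $P$ satisfies
\begin{equation}\label{big}
u^TMu=\sum_k(a_k^Tu)^2+\frac{\zeta}{\xi\sqrt h}\sum_j(b_j^Tu)^2>1 .
\end{equation}
If not, take a limit $u$ of counterexamples as $\xi\to0$. It is orthogonal to all the $\bar p_j$ and satisfies $\sum_k(a_k^Tu)^2\le1$. But then $u$ lies in the span of the $g_k$, so this sum equals $(1+\zeta)^2$, a contradiction.

Now let $Y\ne0$ be tangent, with $y^TYy=0$ for all $n$ vectors $y$. Then $Yw_0$ is orthogonal to all the $a_k$ and $b_j$, so $Yw_0=0$ by \eqref{big}. Using \eqref{big} again,
\[
\Tr\big(M(Y^TY-YY^T)\big)=\sum_{k=1}^q\Big(\|Yw_k\|^2-(Yw_k)^TM(Yw_k)\Big)<0 .
\]
Hence Lemma \ref{lem:sosc} applies.

\textbf{A better projection.}
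Let $\eta=\tau\sqrt h/(9r)$. By \eqref{hrange}, $\eta\le1/(9h)$. Put $\sigma=\sqrt{1/h-\eta}$, so that $1/(2h)\le\sigma^2\le1/2$, and define the orthonormal vectors
\[
o_k=\sqrt{1-\sigma^2}\,g_k-\sigma p_k\qquad(k\le h).
\]
The vectors $w_k$ for $1\le k\le h$, and $(g_k\pm w_k)/\sqrt2$ for $k>h$, are orthonormal and orthogonal to all the $o_k$. By Horn's theorem \cite{horn}, any list of numbers in $[0,1]$ with an integer sum is the diagonal of a real orthogonal projection. Hence there is a projection $K$, with range inside the span of these vectors, whose diagonal entries are
\[
\frac{1+(q-h)\eta}{h}\ \text{ at }w_k\ \ (1\le k\le h),\qquad \frac{1-\eta}2\ \text{ at }\frac{g_k\pm w_k}{\sqrt2}\ \ (k>h).
\]
Its rank is the sum of these entries, namely $q-h+1$. Therefore $Q=I-K-\sum_ko_ko_k^T$ is a projection of rank $r$.

We compare the residuals $y^T(I-P)y$ and $y^T(I-Q)y$ at $\zeta=\xi=0$.
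\begin{itemize}
\item For $y_j^0=p_j$, the residual drops from $1/h$ to $1/h-\eta$, and $y^TPy\le1$.
\item For $y_k^\pm$ with $k>h$, it drops from $1$ to $1-\eta$, and $y^TPy=1$.
\item For $y_k^\pm$ with $k\le h$, we have $y^TPy\le2$, and the residual drops from $1$ to
\[
1-\sigma^2-\sigma\tau\Big(1-\frac1h\Big)\big(2\sqrt{1-\sigma^2}-\sigma\tau\big)+\frac{1+(q-h)\eta}h\le1+\frac{q\eta}h-\frac{\sigma\tau}2\le1-2\eta .
\]
The last step uses $\sigma\tau/2\ge\tau/(3\sqrt h)=3r\eta/h\ge3q\eta/h$ and $q\ge h$.
\end{itemize}
In every case $y^TQy\ge(1+\eta)\,y^TPy$. By continuity, $v(Q)\ge1+\eta/2$ for small $\zeta$ and $\xi$. Hence $v(P)\le(1-\eta/3)\,\FPCA$.

\textbf{The choice of $h$.}
Since $r\ge3$, the range \eqref{hrange} contains $2$. Its largest integer is at least $\frac12\min\{r,(r/\tau)^{2/3}\}$. For this choice, $\eta\ge\rho(\tau,r)/13\ge\rho(\eps,r)/78$, which proves the first claim.

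For $h=2$ we have $\eta\ge\eps/(54r)$. At $\zeta=\xi=0$, every ratio $\|Py\|^2/\|y\|^2$ is then at most $(1+\tau^2/2)/(2+\tau^2/2)<2/3$. This persists for small $\zeta$ and $\xi$, which proves the second claim. \qed

\begin{thebibliography}{99}

\bibitem{sidiropoulos} N.~D. Sidiropoulos, T.~N. Davidson, and Z.-Q. Luo, ``Transmit beamforming for physical-layer multicasting,'' \emph{IEEE Trans. Signal Process.}, vol.~54, no.~6, pp.~2239--2251, 2006.

\bibitem{tantipongpipat} U.~Tantipongpipat, S.~Samadi, M.~Singh, J.~Morgenstern, and S.~Vempala, ``Multi-criteria dimensionality reduction with applications to fairness,'' in \emph{Proc. NeurIPS}, 2019. arXiv:1902.11281.

\bibitem{samadi} S.~Samadi, U.~Tantipongpipat, J.~Morgenstern, M.~Singh, and S.~Vempala, ``The price of fair PCA: One extra dimension,'' in \emph{Proc. NeurIPS}, 2018. arXiv:1811.00103.

\bibitem{shen} J.~Shen, A.~Davis, D.~Lu, and Z.~Bai, ``Fair principal component analysis via eigenvalue optimization,'' \emph{BIT Numer. Math.}, vol.~66, art.~17, 2026.

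\bibitem{song} Z.~Song, A.~Vakilian, D.~P. Woodruff, and S.~Zhou, ``On socially fair low-rank approximation and column subset selection,'' arXiv:2412.06063, 2024.

\bibitem{xu1} M.~Xu, B.~Jiang, W.~Pu, Y.-F. Liu, and A.~M.-C. So, ``An efficient alternating Riemannian/projected gradient descent ascent algorithm for fair principal component analysis,'' arXiv:2210.16076, 2022.

\bibitem{xu2} M.~Xu, B.~Jiang, Y.-F. Liu, and A.~M.-C. So, ``A Riemannian alternating descent ascent algorithmic framework for nonconvex-linear minimax problems on Riemannian manifolds,'' arXiv:2409.19588, 2024.

\bibitem{zw} G.~Zalcberg and A.~Wiesel, ``Fair principal component analysis and filter design,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~4835--4842, 2021. arXiv:2002.06557.

\bibitem{boumal} N.~Boumal, V.~Voroninski, and A.~S. Bandeira, ``The non-convex Burer--Monteiro approach works on smooth semidefinite programs,'' in \emph{Proc. NIPS}, 2016.

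\bibitem{mei} S.~Mei, T.~Misiakiewicz, A.~Montanari, and R.~I. Oliveira, ``Solving SDPs for synchronization and MaxCut problems via the Grothendieck inequality,'' in \emph{Proc. COLT}, 2017. arXiv:1703.08729.

\bibitem{montanari} A.~Montanari, ``A Grothendieck-type inequality for local maxima,'' arXiv:1603.04064, 2016.

\bibitem{ggns} O.~Gurel-Gurevich, A.~Nachmias, and S.~Sachdeva, ``A tight bound on localization of electrical flows,'' preprint, 2026.

\bibitem{srs} A.~Schild, S.~Rao, and N.~Srivastava, ``Localization of electrical flows,'' in \emph{Proc. SODA}, 2018. arXiv:1708.01632.

\bibitem{davidson} K.~R. Davidson and S.~J. Szarek, ``Local operator theory, random matrices and Banach spaces,'' in \emph{Handbook of the Geometry of Banach Spaces}, vol.~I. North-Holland, 2001, pp.~317--366.

\bibitem{fiacco} A.~V. Fiacco and G.~P. McCormick, \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.

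\bibitem{bcr} J.~Bochnak, M.~Coste, and M.-F. Roy, \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{bhatia} R.~Bhatia, \emph{Positive Definite Matrices}. Princeton Univ. Press, 2007.

\bibitem{davis} C.~Davis and W.~M. Kahan, ``The rotation of eigenvectors by a perturbation. III,'' \emph{SIAM J. Numer. Anal.}, vol.~7, no.~1, pp.~1--46, 1970.

\bibitem{horn} A.~Horn, ``Doubly stochastic matrices and the diagonal of a rotation matrix,'' \emph{Amer. J. Math.}, vol.~76, no.~3, pp.~620--630, 1954.

\end{thebibliography}

\end{document}
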